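# Priorities in First-Order Circumscription: A Strict Hierarchy That Collapses on Infinite Domains or with New Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Grosof showed that prioritized defaults in circumscription can be replaced by parallel (unprioritized) ones when the defaults are effectively propositional. We determine what becomes of this reduction for finite sets of first-order defaults.

Without new symbols, the reduction fails at every level. For each $d$, we give a circumscription with $d$ totally ordered defaults, over one binary predicate, whose finite models are not those of any circumscription in that vocabulary with a priority order of height less than $d$. This holds however the base theory, the defaults and the fixtures are rewritten.

Similarly, every non-layered priority order defines a class of finite graphs that no layered order defines, with any number of levels.

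We also give two transforms that mark the limits of these results. On infinite domains, in any finite vocabulary with a predicate of arity at least two, a single default defines exactly the universal second-order properties. There, priorities can be removed with no new symbols. If new predicates are allowed, priorities can be removed on all domains at once, by a transform that does not depend on the base.

## 1 INTRODUCTION

**THE QUESTION OF REDUCIBILITY:**
Priorities entered circumscription [McCarthy, 1986] [Lifschitz, 1985] to say which default should give way in a conflict. Grosof [1991] extended them from layered orders to partial orders, which specificity in inheritance calls for.

Grosof [1995] then proved that, for propositional defaults, neither step adds expressive power: any number of degrees of confidence can be reduced to two, certain and default. His transform reaches open defaults by instantiating them, under domain closure and uniqueness of names. Its output therefore depends on a fixed list of individuals.

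Circumscription, however, was designed for first-order knowledge, where no such list need be given. Are priorities still only a convenience there?

**THE DIFFICULTY:**
A negative answer must exclude every reformulation, including those that change the base and let previously fixed symbols vary. Complexity does not help. All these circumscriptions are universal second-order sentences, and parallel ones already define coNP-complete classes [Kolaitis and Papadimitriou, 1990]. By Theorem 17 below, no argument confined to infinite graphs can succeed either.

**PROBLEMS SETTLED:**
The following results hold for every finite relational vocabulary with a predicate of arity at least two.

| New symbols | Domains | Result |
|---|---|---|
| none | all, or all finite | Each additional priority level adds expressive power (Theorem 8). |
| none | all, or all finite | No non-layered order reduces to layered ones (Theorem 14). |
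| none | infinite | One unprioritized default suffices (Theorem 17). |
| predicates | all | Parallel defaults suffice, independently of the base (Theorem 18). |

The first two are the main results. They use no complexity assumption.

## 2 PRELIMINARY DEFINITIONS

We follow the terminology of [Grosof, 1995]. Vocabularies and tuples of formulas are finite, equality is available, and we use the axiom of choice.

Let $D=(D_1,\dots,D_n)$ be first-order *default* formulas, open or closed. Write $D_i[x]$ for the extension of $D_i$ in a structure $x$. Let $R$ be a strict partial order on the indices, where $R(j,i)$ means that $j$ has higher priority. For structures on the same domain, $x\preceq y$ means that, for every $i$,

$$\big(\forall j.\ R(j,i)\supset D_j[x]=D_j[y]\big)\ \supset\ D_i[x]\subseteq D_i[y].$$

This relation is transitive. Indeed, suppose $x\preceq y\preceq z$, with $x$ and $z$ agreeing above $i$. By downward induction, all three agree above $i$, so $D_i[x]\subseteq D_i[y]\subseteq D_i[z]$. The same induction shows that $x\preceq y\preceq x$ implies $D[x]=D[y]$. Write $x\prec y$ when $x\preceq y$ and $D[x]\ne D[y]$.

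Let $B$ be a first-order sentence, the *base*, and let $F$ be a tuple of first-order *fixture* formulas. The *circumscription*

$$PDC(B;D;R;\mathit{fix}\ F;Z)$$

in vocabulary $Z$ holds in $x$ when $x\models B$ and there is no $y\models B$ with $F[y]=F[x]$ and $x\prec y$. We then call $x$ *preferred*.

The *height* of $R$ is the largest number of elements in a chain. Its $i$-th *layer* consists of the indices whose longest chain of dominators has $i-1$ elements. $R$ is *layered* if every index dominates all indices in later layers. A circumscription is *parallel* if $R=\emptyset$.

## 3 REPRESENTING NUMBERS BY SYMMETRIC GRAPHS

In sections 3 to 5, the vocabulary is one binary predicate $G$, so structures are directed graphs.

**Definition 1 (Blocks and Stacks)**

A *block* is one of the following graphs, built from a set of $k\ge5$ *atoms*. The atoms are not themselves vertices.

- $T(k)$: the two-element sets of atoms, with edges both ways between distinct sets that intersect.
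- $O(k)$: the ordered pairs of distinct atoms, with an edge from each $(a,b)$ to each $(b,c)$.
- $Q(k)$: all ordered pairs of atoms, with the same rule for edges.

Their sizes are $k(k-1)/2$, $k(k-1)$ and $k^2$.

Let $U(r)$ be the edgeless graph on $r\geq0$ vertices. We call its vertices *pure* and regard each as its own atom. Let $X\oplus Y$ be the disjoint union of $X$ and $Y$, with all edges from $X$ to $Y$ added.

A *stack* is a graph $S_1\oplus\dots\oplus S_m\oplus U(r)$, where $m\ge0$ and the $S_i$ are blocks on disjoint sets of atoms. Its *shape* is the sequence of kinds of its parts, e.g., $OTU$. It is *$q$-large* if every part, including the pure part, has at least $q$ atoms.

**Observation 2 (Definability)**

There are first-order formulas $P_i(u)$ that define the $i$-th block of any stack, and the empty set if there is no such block. For each shape, some first-order sentence has as its finite models exactly the stacks of that shape.

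**Proof**: Two vertices lie in a common block exactly when each reaches the other by a walk of length three. The edges order the blocks, which gives $P_i$. It remains to axiomatize each kind of block.

For $T$, define the *star* of adjacent vertices $u,v$ to consist of $u$, $v$, and all vertices lying in a 4-clique with both. Assert that there are at least five stars, each vertex is in exactly two stars, and any two stars meet in exactly one vertex. Assert also that the edges join exactly the distinct vertices that share a star. The stars then serve as atoms.

For $O$ and $Q$, call two vertices equivalent if they have the same out-neighbours. Assert that there are at least five classes, and that the in-neighbours of each vertex form one class. Assert also that

$$u\mapsto(\text{the in-neighbours of }u,\ \text{the class of }u)$$

is a bijection onto the pairs of distinct classes (for $O$), or onto all pairs (for $Q$). The classes then serve as atoms. □

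**Observation 3 (Near Coincidences)**

Each of the following five equations has arbitrarily large solutions:

$$|T(k)|-|O(l)|=\delta\quad(\delta=\pm1),\qquad\quad |T(k)|-|Q(s)|=\delta\quad(\delta=-1,0,1).$$

For any fixed $r$ and all sufficiently large solutions, no third block has a size within $r$ of these two.

**Proof**: Put $a=2k-1$. With $b=2l-1$, the first equation is $a^2-2b^2=8\delta-1$. It is solved by $(3,1)$ for $\delta=1$ and by $(3,3)$ for $\delta=-1$. With $b=2s$, the second is $a^2-2b^2=8\delta+1$. It is solved by $(1,2)$, $(1,0)$, $(3,0)$ for $\delta=-1,0,1$. The classical Pell step $(a,b)\mapsto(3a+4b,\,2a+3b)$ preserves $a^2-2b^2$ and both parities, and it increases both entries.

Among any three blocks, either two are of the same kind, or one is an $O$ and one a $Q$. Gaps between sizes of the same kind tend to infinity. Also, $l(l-1)$ is at distance at least $l-1$ from every square. □

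**Definition 4 (Types and Invariant Relations)**

Two tuples of vertices, in stacks of the same shape, have the same *type* if some part-respecting bijection between the atoms they use carries one tuple to the other. Types of tuples within a single block are defined likewise.

An *invariant relation* $W$ of arity $p\ge0$ assigns to each shape under consideration a set of types of repetition-free $p$-tuples. We write $W[x]$ for the tuples of $x$ that have those types. $W$ is *constant* if it contains all types on all these shapes, or no types on any.

**Observation 5 (Uniformity)**

(a) In a $(2p+2c)$-large stack, every type of length at most $p$ has an instance avoiding any $c$ given vertices. The same holds in a single block with that many atoms.

(b) In $2(p+t)$-large stacks of one shape, $p$-tuples of the same type satisfy the same formulas of quantifier rank at most $t$.

**Proof**: Each vertex uses at most two atoms. For (a), avoid the atoms of the given vertices. For (b), use the usual back-and-forth argument: types determine the atomic formulas, and each move requires at most two fresh atoms. □

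Thus, on sufficiently large stacks, a formula amounts to finitely many invariant relations, one for each pattern of equalities among its variables. For the rest of sections 3 to 5, tuples are repetition-free.

## 4 HIERARCHY RESULTS, GENERAL CASE

We begin with an example of the kind of reformulation that a lower bound has to exclude.

### Example 6 (A Constant Removes a Level)

Suppose a base says that two unary predicates $P_1,P_2$ are disjoint and that a constant $c$ lies in neither. Maximize $P_1$ with priority over $P_2$, letting all symbols vary. On a domain of finite size $n$, this maximizes $(|P_1|,|P_2|)$ lexicographically.

The single default

$$P_1(u)\ \lor\ \big(u=c\land P_2(v)\big)$$

has the same finite preferred models. Its extension has size $n|P_1|+|P_2|$, so proper inclusion implies lexicographic improvement. Conversely, a model with a larger $P_1$ can be relabelled so that its $P_1$ covers the old $P_1\cup\{c\}$. A model with an equally large $P_1$ and a larger $P_2$ can be relabelled to keep $P_1$ and $c$ and to extend $P_2$.

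In a large stack, no vertex can be singled out to play the role of $c$.

**Definition 7 (The Test Circumscriptions)**

Let $\mathcal B_0$ consist of the graphs $U(r)$. For $d\ge1$, let $\mathcal B_d$ consist of the graphs

$$U(r),\qquad T(k)\oplus U(r),\qquad O(l)\oplus X\quad(X\in\mathcal B_{d-1}).$$

By Observation 2, the non-empty members of $\mathcal B_d$ are the finite models of a sentence $B_d$. Let $\Gamma_d$ be the circumscription with base $B_d$, no fixtures, and defaults $P_1(u),\dots,P_d(u)$ in decreasing order of priority. Let $\mathcal K_d$ be its class of finite models.

The sets $P_i$ are disjoint, and $G$ varies. Hence a member of $\mathcal B_d$ is preferred exactly when $(|P_1|,\dots,|P_d|)$ is lexicographically greatest among members of the same size.

**Theorem 8 (Hierarchy of Priority Levels)**

No circumscription in the vocabulary $\{G\}$ whose priority order has height less than $d$ has $\mathcal K_d$ as its class of finite models. Its base, defaults and fixtures may be arbitrary.

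In particular, $\Gamma_2$ is not equivalent to any parallel circumscription in its vocabulary.

**Proof Overview**: A competing circumscription must prefer an $O$-block to a $T$-block that is one vertex smaller, and also the reverse. The irrationality of $\sqrt2$ then forces its top layer to ignore everything except membership in the first block. So that layer can be removed together with the first block, and the proof continues by induction. □

### 4.1 FROM CIRCUMSCRIPTIONS TO BIJECTIONS

**Definition 9 (Duels and Winning Bijections)**

A *champion* of a class $\mathcal K$ is a member to which all members of the same size are isomorphic. A *duel* is a pair $(x,y)$ of non-isomorphic stacks of equal size in which $y$ is a champion.

A bijection $\pi:x\to y$ *preserves* $W$ if $\pi W[x]\subseteq W[y]$. It *matches* $W$ if equality holds.

Given a sequence of finite sets of invariant relations, again called *layers*, we say that $\pi$ *wins* if, for some layer,

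- $\pi$ matches all relations in earlier layers;
- $\pi$ preserves all relations in that layer; and
- $\pi$ fails to match at least one relation in that layer.

**Lemma 10 (Reduction to Bijections)**

Let $\mathcal K$ be the class of finite models of a circumscription whose priority order $R$ has height $h$. Fix finitely many shapes, each having $q$-large members of $\mathcal K$ for every $q$. Then there are $h$ layers, a finite set $\mathcal F$ of invariant relations, and a number $q$, such that the following hold for all $q$-large stacks $x,y$ of these shapes.

(a) If $(x,y)$ is a duel, then some bijection $x\to y$ matches $\mathcal F$ and wins.

(b) If $R$ is layered, and some bijection $x\to y$ matches $\mathcal F$ and wins, then $x\notin\mathcal K$.

**Proof**: Choose $q$ so that Observation 5(b) applies to the base, the defaults and the fixtures. Group the defaults' invariant relations by the layers of $R$, and let $\mathcal F$ come from the fixtures. Some $q$-large stack of each shape satisfies the base, so all of them do.

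(a) The stack $x$ satisfies the base and is not preferred. Its domain is finite, so it lies strictly below a preferred model with the same fixtures. That model is a copy of $y$. Consider the first layer in which the two models differ. They agree on all dominators of the defaults in that layer, so each of those defaults grows or stays the same.

(b) Transport $y$ to the domain of $x$. For layered $R$, winning implies $x\prec y$. □

### 4.2 WHAT THE TOP LAYER CAN SEE

Let $A$ be a set of types of $p$-tuples in $T$-blocks, and $A'$ such a set for $O$-blocks. Write $A\Rightarrow A'$ if, for some constant $c$, there are arbitrarily large $k,l$ and a bijection

$$T(k)\text{ minus at most }c\text{ vertices}\ \longrightarrow\ O(l)\text{ minus at most }c\text{ vertices}$$

that sends $A$-tuples to $A'$-tuples. Define $A'\Rightarrow A$ symmetrically. Call a set of types *full* if it contains every type.

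By Observation 5(a), if the source of an arrow is full, then so is its target. If the target is empty, then so is the source.

**Lemma 11 (Incommensurability)**

If $A\Rightarrow A'$ and $A'\Rightarrow A$, then both sets are full or both are empty.

**Proof**: The hypothesis survives complementing both sets, since we can invert the bijections. So we may assume that $A$ omits the type of $p$ pairwise disjoint sets. If $A$ is empty, so is $A'$. Suppose, for a contradiction, that $A$ is non-empty. Then $A'$ is non-empty, $p\ge2$, and every type in $A$ has two intersecting entries.

Let $N(k)$ count the $A$-tuples in $T(k)$. Let $\Delta(k)$ be the largest number of them that contain two given distinct vertices. Define $N'(l)$ and $\Delta'(l)$ likewise for $A'$.

*The counts are polynomials.* In either kind of block, the number of instances of a type using $m$ atoms is a positive rational multiple of $k(k-1)\cdots(k-m+1)$. Fix two vertices that together use $t$ atoms. The number of instances containing both is either zero or a positive rational multiple of $(k-t)\cdots(k-m+1)$. So, for large arguments, all four functions are non-zero polynomials with rational coefficients.

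Let $e$ be the largest number of atoms used by a type in $A$. Then $N$ has degree $e$. Two intersecting vertices of $T(k)$ use three atoms, and two disjoint vertices use four. Every type in $A$ has an intersecting pair, so $\Delta$ has degree exactly $e-3$.

*The counts are asymptotically equal.* Take a bijection witnessing $A\Rightarrow A'$, and any set of $A$-tuples. Apply a uniformly random permutation of the atoms to this set. Each entry of each tuple becomes a uniformly random vertex. Hence, for some permutation, at most a fraction $pc/|T(k)|$ of the tuples meet an omitted vertex. The others map to distinct $A'$-tuples. If the original tuples shared two vertices, so do these images. Therefore

$$N'(l)\ge(1-o(1))\,N(k),\qquad \Delta'(l)\ge(1-o(1))\,\Delta(k).$$

Permutations of atoms also act transitively on $O(l)$. So the reverse inequalities hold along the witnesses for $A'\Rightarrow A$.

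Along both sequences, $k/l\to\sqrt2$. Each of the ratios $N(k)/N'(l)$ and $\Delta(k)/\Delta'(l)$ has the same limit in $[0,\infty]$ along all such sequences, so both limits are $1$. Comparing degrees and leading coefficients shows that $(\sqrt2)^{e}$ and $(\sqrt2)^{e-3}$ are both rational. This is impossible. □

The *pattern* of a tuple is the set of positions whose entries lie outside the first block. Call $W$ *flat* on some shapes if there is one Boolean function $f$ such that:

- on all these shapes, a tuple with pattern $J$ is in $W$ exactly when $f(J)=1$; and
- $f(J)=1$ implies $f(J')=1$ for all $J'\subseteq J$.

**Lemma 12 (Flatness)**

Let $W$ have arity $p$, and let $Y$ be a $(6p+1)$-large stack of shape $\xi$. Suppose there are $W$-preserving bijections of both of the following forms, each with arbitrarily large first blocks:

$$\gamma:\ T(k)\oplus U(|Y|+1)\to O(l)\oplus Y,\qquad\quad \beta:\ O(l')\oplus Y\to T(k')\oplus U(|Y|-1).$$

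Then $W$ is flat on the two shapes $TU$ and $O\xi$.

**Proof**: Fix a set $J$ of positions. Let $A_J$ be the set of types of $T$-block tuples, on the other positions, that belong to $W$ when $J$ is filled with pure vertices. For a tuple $\bar u\in Y^J$, let $A'_{\bar u}$ be the set of types of $O$-block tuples that belong to $W$ when $J$ is filled with $\bar u$. This set depends only on $J$ and the type of $\bar u$.

Let $Y_\gamma$ be the set of vertices of $Y$ whose $\gamma$-preimages lie in the $T$-block. Let $Y_\beta$ be the set of those whose $\beta$-images lie in the $T$-block. Passing to subsequences, we may assume that these two sets do not vary.

Each of our bijections restricts to a bijection between the first blocks, with at most $|Y|+1$ vertices omitted from each. Hence

$$A_J\Rightarrow A'_{\bar u}\quad\text{if }\bar u\text{ avoids }Y_\gamma,\tag{1}$$

$$A'_{\bar u}\Rightarrow A_J\quad\text{if }\bar u\text{ avoids }Y_\beta.\tag{2}$$

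Both hold for $J=\emptyset$. By Lemma 11, $W$ has a single truth value $v$ on all tuples inside the first block, in both shapes.

*Case 1: $|Y_\gamma|\le p$ and $|Y_\beta|\le p$.*
Every type in $Y$ has an instance avoiding both sets. By (1), (2) and Lemma 11, membership in $W$ is given on both shapes by one function $f$ of the pattern.

A large $\gamma$ sends some pure vertex $w$ into the $O$-block. It sends at least $p$ pure vertices into $Y$, and at least $p$ vertices of the $T$-block into the $O$-block. So for $j\in J$, some tuple of pattern $J$, with $w$ in position $j$, maps to a tuple of pattern $J\setminus\{j\}$. Thus $f(J)=1$ implies $f(J\setminus\{j\})=1$.

*Case 2: one of the two sets has more than $p$ elements, and $v$ is true.*
We show that every $A_J$ is full. The bijections $\gamma$ then make $W$ full on both shapes.

Suppose $|Y_\beta|>p$. Then $|Y_\beta|-1\ge p$ pure vertices have their $\beta$-preimages in the $O$-block. Fill $J$ with such vertices. Fill the other positions with an instance of any desired $T$-type whose preimage is also in the $O$-block. The whole preimage is in $W$, so the tuple is too.

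Otherwise $|Y_\beta|\le p<|Y_\gamma|$. Choose $\bar u$ inside $Y_\gamma$. The same argument, applied to $\gamma$, shows that $A'_{\bar u}$ is full. Replace $\bar u$ by a tuple of the same type avoiding $Y_\beta$, and apply (2).

*Case 3: one of the two sets has more than $p$ elements, and $v$ is false.*
We show that every $A_J$ is empty. The bijections $\beta$ then make $W$ empty on both shapes.

Suppose $|Y_\gamma|>p$. Then $\gamma$ sends $|Y_\gamma|+1$ pure vertices into the $O$-block. So every type of shape $TU$ has an instance whose entire image lies in that block. Such an instance is not in $W$.

Otherwise $|Y_\gamma|\le p<|Y_\beta|$. Choose $\bar u$ inside $Y_\beta$. The same argument, applied to $\beta$, shows that $A'_{\bar u}$ is empty. Replace $\bar u$ by a tuple of the same type avoiding $Y_\gamma$, and apply (1). □

**Observation 13 (Flat Relations)**

Let $W$, of arity $p$, be flat and non-constant on the shapes of two $(p+1)$-large stacks $x,y$.

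(a) A bijection that matches $W$ carries the unordered partition {first block, remainder} of $x$ to that of $y$.

(b) A bijection that maps the first block of $x$ onto a proper subset of the first block of $y$ preserves $W$ and does not match it.

**Proof**: There are $J$ and $j\in J$ with $f(J)=0$ and $f(J\setminus\{j\})=1$. Hence a transposition leaves $W$ unchanged exactly when its two vertices are on the same side of the partition. So $W$ determines the partition, which gives (a). In (b), patterns can only shrink, and some tuple of pattern $J$ acquires pattern $J\setminus\{j\}$. □

### 4.3 REMOVING ONE LAYER AND ONE BLOCK

**Proof of Theorem 8**: Define the *main shapes* of $\mathcal B_d$ recursively. For $d=0$, the only one is $U$. For $d\ge1$, they are $TU$ and all $O\xi$ with $\xi$ a main shape of $\mathcal B_{d-1}$.

Every non-empty $U(r)$ is a champion of $\mathcal K_0$. For $d\ge1$, Observation 3 supplies two kinds of champion of $\mathcal K_d$:

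- (C1) $O(l)\oplus Y$, where $Y$ is a champion of $\mathcal K_{d-1}$, $|O(l)|=|T(k)|+1$, and $l$ is large relative to $|Y|$.
- (C2) $T(k)\oplus U(r)$, where $|T(k)|=|O(l)|+1$ and $k$ is large relative to $r$.

In each case the first block is the unique largest block that fits. By induction, every main shape has $q$-large champions for every $q$. By Lemma 10(a), it now suffices to prove the following.

**Claim.** *Suppose that $h$ layers and a number $q$ are such that every duel of $\mathcal K_d$ between $q$-large stacks of main shapes has a winning bijection. Then $h\ge d$.*

We use induction on $h$, for all $d$ together. We may assume that $d\ge1$ and that $q$ exceeds all arities.

For each main shape $\xi$ of $\mathcal B_{d-1}$, take a sufficiently large champion $Y$ of that shape. By (C1) and (C2), the pairs displayed in Lemma 12 are duels once their first blocks are large enough. In particular, duels exist, so $h\ge1$.

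Every winning bijection preserves the first layer. By Lemma 12, each relation in that layer is flat on $TU$ and $O\xi$. Its function $f$ is determined on $TU$, so the relation is flat on all main shapes.

If all these relations are constant, then every bijection matches them. Deleting the layer gives $h-1\ge d$. So assume that one of them is non-constant. We construct $h-1$ layers for $\mathcal K_{d-1}$.

*The new layers.* Let $V$ be a relation in a later layer, and $J$ a set of its positions. For a stack $X\in\mathcal B_{d-1}$ of main shape and a tuple $\bar u\in X^J$, define

$$n_l^{V,J}(\bar u)=\text{the number of ways to complete }\bar u\text{ to a tuple of }V[O(l)\oplus X]\text{ using vertices of }O(l).$$

For given $l,V,J$, this number depends only on the shape of $X$ and the type of $\bar u$. There are finitely many choices of $V$, $J$, shape and type. So we can choose an infinite set $\Lambda$ of solutions $l$ to the equation in (C1), on which all comparisons ($<$, $=$, $>$) among these numbers stay the same.

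For each shape-and-type pair $\theta$, the condition

$$n_l^{V,J}(\bar u)\ \ge\ n_l^{V,J}(\theta)$$

therefore defines an invariant relation that is independent of $l\in\Lambda$. Replace each $V$ by all these threshold relations, over all $J$ and $\theta$, and discard the first layer.

*The new layers win all duels.* Let $(X,Y)$ be a duel of $\mathcal K_{d-1}$ between $q$-large stacks of main shapes. For large $l\in\Lambda$, (C1) makes $(O(l)\oplus X,\ O(l)\oplus Y)$ a duel of $\mathcal K_d$. Let $\pi$ win it.

A flat relation has equally many tuples in these two stacks, so $\pi$ matches the first layer. We may take $|O(l)|>|X|$. Observation 13(a) then shows that $\pi$ maps $O(l)$ onto $O(l)$, and $X$ onto $Y$.

Consequently, if $\pi$ preserves $V$, then

$$n_l^{V,J}(\bar u)\le n_l^{V,J}(\pi\bar u)\qquad\text{for all }J\text{ and }\bar u,$$

so the restriction $\pi|_X$ preserves the threshold relations of $V$. If $\pi$ matches $V$, these are all equalities, and $\pi|_X$ matches the threshold relations. If $\pi$ preserves $V$ without matching it, some inequality is strict, and $\pi|_X$ fails to match the threshold relation given by the type of $\pi\bar u$.

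Hence $\pi|_X$ wins for the new layers. By induction, $h-1\ge d-1$. □

**Remarks:**

The failure of equivalence is visible in ordinary query-answering. A finite structure is described up to isomorphism by a first-order sentence $\chi$. If it is a model of just one of two circumscriptions, then just one of them entails $\neg\chi$.

The proof is unchanged if stacks are expanded by further predicates that the base defines explicitly from $G$, or if $G$ is given dummy arguments. So the theorem holds in every finite relational vocabulary with a predicate of arity at least two. The same applies to Theorem 14 below.

In particular, we may name the complements of the $P_i$ by unary predicates. Then $\Gamma_d$ is a prioritized predicate circumscription in the sense of [Lifschitz, 1985].

## 5 NON-LAYERED PRIORITIZATION

Grosof [1991] [1995] argued that layered orders cannot adequately represent specificity. The next theorem shows that non-layered orders are indispensable in a strong sense.

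**Theorem 14 (Non-Layered Orders)**

Let $R$ be any finite non-layered order. Some circumscription in the vocabulary $\{G\}$, with priority order $R$, has a class of finite models that no layered circumscription in that vocabulary has. The layered circumscription may have any number of levels, and any base, defaults and fixtures.

**Proof**: Since $R$ is not layered, it has indices, say $1,2,3$, such that $1$ dominates $2$ and $3$ is incomparable with both. Put

$$D_1=P_1(u),\qquad D_2=\exists u.\,G(u,u),\qquad D_3=\neg\exists u.\,G(u,u),$$

and let all other defaults be *true*. Let the base define the stacks of shapes $TU$, $OU$ and $QU$. Let $\mathcal K$ be the class of finite preferred models.

Only $Q$-blocks have loops. So $x\prec y$ holds exactly when $P_1[x]\subsetneq P_1[y]$, with one exception: a $T$- or $O$-stack is never below a $Q$-stack.

By Observation 3, for every fixed $r$ and all large solutions of the relevant equations:

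1. The pairs in Lemma 12, with $Y=U(r)$, are duels.
2. If $|T(k)|=|Q(s)|+1$, then $\big(Q(s)\oplus U(r+1),\ T(k)\oplus U(r)\big)$ is a duel.
3. If $|T(k)|=|Q(s)|$, then $Q(s)\oplus U(r)\in\mathcal K$.
4. If $|T(k)|+1=|Q(s)|$, then $T(k)\oplus U(r+1)\in\mathcal K$.

Suppose that a layered circumscription has $\mathcal K$ as its class of finite models. Apply Lemma 10 to the three shapes. Let $p$ bound the arities of the resulting relations, and fix $r>q+6p+1$.

*The fixtures have no effect.* By fact 1 and Lemma 12, each relation in $\mathcal F$ is flat on $TU$ and $OU$. It is matched in duels whose first blocks have different sizes and are larger than the pure parts. By Observation 13(a), it is constant on these two shapes. By fact 2, it has the same constant value on $QU$. So every bijection matches $\mathcal F$.

*The first effective layer is flat on all three shapes.* Discard any initial layers whose relations are all constant. Some layer remains, because duels have winning bijections. Let $\mathcal W$ be the first remaining layer. By Lemma 12, each $W\in\mathcal W$ is flat on $TU$ and $OU$, with some function $f_W$.

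Take a winning bijection for a duel as in fact 2, with $s>2r+2p$. Let $L$ be the preimage of the pure part, so that $|L|=r$. The stack $Q(s)\oplus U(r+1)$ then has the following property:

$$\text{for all }W\in\mathcal W\text{ and all }W\text{-tuples }\bar u,\qquad f_W(\{i:u_i\in L\})=1.\tag{3}$$

Some pure vertex lies outside $L$. Deleting it gives (3) in $Q(s)\oplus U(r)$.

Property (3) also holds in $Q(s')\oplus U(r)$ for every $s'\ge s$, with the same $L$. This is because any tuple there can be moved into the smaller stack by a permutation of atoms that fixes all atoms used by $L$.

Choose a large $s'$ with $|Q(s')|=|T(k')|$, and take any bijection

$$\pi:\ Q(s')\oplus U(r)\to T(k')\oplus U(r)$$

that sends $L$ onto the pure part. By (3), $\pi$ preserves $\mathcal W$. By fact 3 and Lemma 10(b), $\pi$ cannot win. So it matches $\mathcal W$.

Some $f_W$ is non-constant, since otherwise all of $\mathcal W$ would be constant on all three shapes. For any automorphism $g$ of the $Q$-stack, $\pi g\pi^{-1}$ matches this $W$. By Observation 13(a), it maps the pure part of the $T$-stack onto itself. Thus $L$ is a union of orbits of the $Q$-stack.

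Both orbits in $Q(s')$ have more than $r$ vertices, so $L$ is the pure part. Hence every $W\in\mathcal W$ is flat on $QU$ too, with the same function $f_W$.

*The contradiction.* Take large $k,s$ as in fact 4. Choose a bijection from $T(k)\oplus U(r+1)$ to $Q(s)\oplus U(r)$ that maps the first block into the first block. By Observation 13(b), it wins. By Lemma 10(b), its source is not in $\mathcal K$. This contradicts fact 4. □

**Corollary 15 (Reducibility to Layered Orders)**

Let $Z$ be a finite relational vocabulary with a predicate of arity at least two, and let $h\ge1$. For a finite order $R$, the following are equivalent.

1. Every circumscription in $Z$ with priority order $R$ is equivalent to a layered circumscription in $Z$ with at most $h$ levels.
2. $R$ is itself layered, with at most $h$ levels.

**Proof**: If $R$ is not layered, apply Theorem 14. If $R$ has a chain of $h+1$ elements, put the defaults of $\Gamma_{h+1}$ on that chain and *true* elsewhere, and apply Theorem 8. The other direction is immediate. □

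## 6 SPECIAL CASE TRANSFORM FOR INFINITE DOMAINS

On an infinite domain, one binary predicate has room to describe other structures on the same domain. The coding is of a standard kind.

**Lemma 16 (Coding)**

For any finite list of arities, there are first-order formulas $\delta_1,\dots,\delta_m$ in $\{G\}$ with the following property. Given relations $S_1,\dots,S_m$ of those arities on an infinite set $M$, some interpretation of $G$ on $M$ makes each $\delta_i$ define $S_i$.

**Proof**: We may assume that the arities are positive. Identify $M$ with the universe of hereditarily finite sets over $|M|$ urelements, which has the same cardinality. Using nested Kuratowski pairs, let

$$C=\{\langle t,\bar u\rangle:\ \text{for some }i,\ t\text{ has exactly }i\text{ members and }\bar u\in S_i\}.$$

Let $G(u,v)$ hold when $v\in u$ or $u=v\in C$. Membership is then defined by $G(u,v)\land u\ne v$, so pairing is definable. Let $\delta_i(\bar u)$ say that $\langle t,\bar u\rangle$ has a loop, for some $t$ with exactly $i$ members. □

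**Theorem 17 (Transform, Infinite Domains)**

Let $Z$ be a finite vocabulary with a predicate of arity at least two. For every sentence $\Phi=\forall\bar X.\,\varphi(Z,\bar X)$ with $\varphi$ first-order, there is a single first-order default $D$ in $Z$ such that

$$\Phi\ \equiv\ PDC(\mathit{true};D;\emptyset;Z)\qquad\text{on infinite domains.}$$

Every circumscription is equivalent to such a $\Phi$. So, on infinite domains, single defaults, prioritized circumscriptions and universal second-order sentences in $Z$ all define the same classes.

**Proof**: We arrange that a structure can be improved upon only by one that stores evidence against it. Use the predicate of arity at least two as $G$, repeating its last argument if necessary.

Call the members of $M\cup\{\bot\}$ *slots*. A *ledger* on $M$ consists of:

- a partial map from slots to $(Z,\bar X)$-structures on $M$, all of which satisfy $\neg\varphi$;
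- a distinguished slot $o\in M$ that this map does not use; and
- an injective, non-surjective map from the set of unused elements of $M$ to itself.

A ledger is represented by finitely many relations on $M$. Each symbol of $Z,\bar X$ gets one copy with an extra slot argument, and one copy for $\bot$. Functions are represented by their graphs. Further relations mark the used slots, the slot $o$, and the injection. Being a ledger is a first-order property of these relations.

Say that a $Z$-structure $x$ *carries* a ledger if the formulas of Lemma 16 define one in $x$. This is a first-order property of $x$.

The *record* $\rho_x$ is a partial map from slots to $Z$-structures on $M$. If $x$ carries a ledger, $\rho_x$ consists of the $Z$-reducts of its entries, together with $o\mapsto x$. Otherwise, $\rho_x$ is just $\bot\mapsto x$. In either case, $\rho_x$ lists $x$ in a designated slot, which we call its *own slot*.

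For each predicate $P$ of $Z$, and each graph $P$ of a function of $Z$, take two defaults with free variables $s,\bar u$:

$$\text{“}\rho(s)\text{ is defined and satisfies }P(\bar u)\text{”},\qquad\text{“}\rho(s)\text{ is defined and satisfies }\neg P(\bar u)\text{”}.$$

Take also the corresponding two for $s=\bot$. All of these are first-order in $Z$. Maximizing them in parallel gives

$$x\preceq y\iff\rho_x\subseteq\rho_y.$$

Suppose $\rho_x\subsetneq\rho_y$. Then $\rho_y$ lists $x$ in some slot. This is not the own slot of $y$, because $x\ne y$. So $x$ is the reduct of an entry in the ledger of $y$, and $x\not\models\Phi$.

Conversely, suppose $x\not\models\Phi$. Then every entry of $\rho_x$ has an expansion satisfying $\neg\varphi$, and infinitely many slots remain unused. Form a ledger from these expansions and a fresh distinguished slot $o'$. By Lemma 16, some $y$ carries it. Then $\rho_y=\rho_x\cup\{o'\mapsto y\}$, so $x\prec y$.

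Thus the preferred infinite structures are exactly the infinite models of $\Phi$.

Finally, on domains with at least two elements, parallel defaults $D_1,\dots,D_m$ induce the same pre-order as the single default $\bigvee_i(v_0=v_i\land D_i)$, where $v_0,\dots,v_m$ are new free variables. □

**Remarks:**

This transform absorbs the base into the default, so it must be repeated when the base changes.

Some structures may have no preferred structure above them, a phenomenon known from [Etherington et al., 1985]. It cannot occur on a finite domain, as used in Lemma 10(a).

## 7 GENERAL TRANSFORM WITH AUXILIARY PREDICATES

With new predicates, we recover the base-independence of Grosof's transform, with no restriction on the defaults or the domain.

**Theorem 18 (Transform, All Domains)**

Given first-order defaults $D$ and an order $R$, one can construct new predicates $Y$, tuples $C$ and $K$ of predicates from $Y$, and a first-order sentence $H(Z,Y)$, such that

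$$PDC(B;D;R;\mathit{fix}\ F;Z)\ \equiv\ \exists Y.\ PDC(B\land H;\ K;\ \emptyset;\ \mathit{fix}\ F,C;\ Z,Y)$$

for every base $B$ and all fixtures $F$ in $Z$. In particular, the two circumscriptions have the same consequences in $Z$.

**Proof**: Number the defaults $D_1,\dots,D_n$ so that dominators come first, and pad them to a common arity $a\ge1$. On a domain $M$, put

$$M_*=M^a\sqcup\{*\},\qquad \Omega=\{0,1\}\times M_*^{\,n},\qquad S=\bigsqcup_{i=1}^n D_i\times M_*^{\,n-i}.$$

Both $\Omega$ and $S$ are finite disjoint unions of definable relations. So subsets of them, and maps between such subsets, can be represented by finitely many predicates.

For finite $M$, the number $|S|$ has digits $|D_1|,\dots,|D_n|$ in base $|M_*|$. If $x\prec y$, then the first default on which they differ grows properly. Therefore

$$x\prec y\quad\text{implies}\quad |S[x]|<|S[y]|<|\Omega|/2.\tag{4}$$

Let $C=(C_1,\dots,C_n)$ be $a$-ary predicates, and let $K$ represent a subset of $\Omega$. The sentence $H$ says the following, with the remaining predicates of $Y$ naming the injections:

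1. $C\preceq D$, in the comparison of tuples of extensions given by $R$.
2. If $C=D$, then $K$ is empty.
3. $K$ injects into $\Omega\setminus K$.
4. Either $K$ injects into $S$, or $M$ injects into a proper subset of itself.

Suppose $x$ is preferred in the original circumscription. Expand it by $C=D[x]$ and $K=\emptyset$. Any model $y$ of $B\land H$ with the same $F$ and $C$ satisfies $x\preceq y$. Since $x$ is preferred, $D[y]=C$. So the $K$ of $y$ is empty too, and our expansion is preferred.

Suppose instead that $x\models B$ is not preferred, as witnessed by $y$ with $x\prec y$. Take any expansion of $x$ that satisfies $H$. Then $C\preceq D[y]$ and $C\ne D[y]$. Expand $y$ by the same $C$, and by $K$ with one point added. Such a point exists by condition 3.

Conditions 1 and 2 hold in this expansion. If $M$ is finite, conditions 3 and 4 can be met by (4). If $M$ is infinite, condition 4 can always be met. In that case condition 3 amounts to $|\Omega\setminus K|=|\Omega|$, which survives adding a point. So no expansion of $x$ is preferred. □

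## 8 FURTHER IMPLICATIONS OF THE HIERARCHY

### 8.1 DEGREES OF CONFIDENCE

Grosof read his transform as evidence that the value of priorities lies in conciseness. For open defaults in a fixed vocabulary, priorities also add expressive power, and each further degree of confidence adds more.

His instantiation method handles any one closed, named finite domain. Theorem 8 shows that, in general, no single parallel circumscription in the original vocabulary covers all finite domains.

### 8.2 DECOMPOSITION

Lifschitz [1985] proved that a predicate circumscription with $d$ priority levels is equivalent to a conjunction of $d$ parallel circumscriptions. Apply this to the predicate version of $\Gamma_2$. By Theorem 8, the two conjuncts cannot be merged. Thus parallel circumscriptions in a fixed vocabulary are not, in general, closed under conjunction.

## 9 CONTRAST WITH OTHER RESULTS AND APPROACHES

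The closest work is [Grosof, 1995] and [Costello, 1998]. Costello shows that formula circumscription captures every pre-order on the valuations of a finite propositional language. He also gives first-order defaults, concerning temporal inertia, that circumscription does not capture. We know of no earlier separation of priority levels, or of non-layered from layered orders, that permits the base and all defaults to be rewritten.

In the propositional case, priorities leave the worst-case complexity of inference and model checking unchanged; see [Cadoli et al., 2005]. Prioritized circumscription has been translated into disjunctive logic programs [Oikarinen and Janhunen, 2007], and into first-order theories under the stable model semantics [Wan et al., 2014]. The target of Theorem 18 is instead one parallel circumscription.

Schlipf [1987] established the great definitional strength of circumscription on countable structures. Zhang and Zhang [2014] use pairing functions and auxiliary symbols to translate disjunctive programs into normal ones on infinite structures. They show that the corresponding question on finite structures is equivalent to whether NP equals coNP. Our results divide the finite from the infinite in a similar way. Here, however, the infinite transform adds no symbols, and the finite separation, which concerns a fixed vocabulary, is unconditional.

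Two ingredients of our transforms are familiar. Letting a better model carry a counterexample is the idea behind hardness proofs such as that of [Eiter and Gottlob, 1993]. Optimizing a score above a fixed reference point, as with $C$ in Theorem 18, is a standard test for Pareto optimality [Benson, 1978].

## 10 SUMMARY; FUTURE WORK

**SUMMARY**: In a finite relational vocabulary with a predicate of arity at least two, both priority height and non-layeredness add expressive power. These gains occur on finite domains of unbounded size. They disappear on infinite domains, and they disappear when new predicates are permitted.

**REMAINING QUESTIONS**: Corollary 15 settles reducibility to layered orders. We do not determine when one non-layered order reduces to another.

Our lower bounds rely on symmetry, and Example 6 shows that a varying constant can defeat examples of this kind. Whether the hierarchy is strict on linearly ordered finite structures remains open.

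## References

[Benson, 1978] H. P. Benson. Existence of efficient solutions for vector maximization problems. *Journal of Optimization Theory and Applications* 26.

[Cadoli et al., 2005] M. Cadoli, T. Eiter and G. Gottlob. Complexity of propositional nested circumscription and nested abnormality theories. *ACM Transactions on Computational Logic* 6. arXiv:cs/0207072.

[Costello, 1998] T. Costello. The expressive power of circumscription. *Artificial Intelligence* 104, 313–329.

[Eiter and Gottlob, 1993] T. Eiter and G. Gottlob. Propositional circumscription and extended closed-world reasoning are $\Pi_2^P$-complete. *Theoretical Computer Science* 114.

[Etherington et al., 1985] D. Etherington, R. Mercer and R. Reiter. On the adequacy of predicate circumscription for closed-world reasoning. *Computational Intelligence* 1.

[Grosof, 1991] B. N. Grosof. Generalizing prioritization. *Proc. KR-91*.

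[Grosof, 1995] B. N. Grosof. Transforming prioritized defaults and specificity into parallel defaults. *Proc. UAI-95*. arXiv:1302.4951.

[Kolaitis and Papadimitriou, 1990] P. G. Kolaitis and C. H. Papadimitriou. Some computational aspects of circumscription. *Journal of the ACM* 37.

[Lifschitz, 1985] V. Lifschitz. Computing circumscription. *Proc. IJCAI-85*.

[McCarthy, 1986] J. McCarthy. Applications of circumscription to formalizing common-sense knowledge. *Artificial Intelligence* 28.

[Oikarinen and Janhunen, 2007] E. Oikarinen and T. Janhunen. A linear transformation from prioritized circumscription to disjunctive logic programming. *Proc. ICLP-07*.

[Schlipf, 1987] J. S. Schlipf. Decidability and definability with circumscription. *Annals of Pure and Applied Logic* 35.

[Wan et al., 2014] H. Wan, Z. Xiao, Z. Yuan, H. Zhang and Y. Zhang. Computing general first-order parallel and prioritized circumscription. *Proc. AAAI-14*.

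[Zhang and Zhang, 2014] H. Zhang and Y. Zhang. Expressiveness of logic programs under general stable model semantics. arXiv:1412.0773.
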